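\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bs}{\bm{\beta}^*}
\newcommand{\tb}{\tilde{\bm{\beta}}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\D}{\bm{D}}
\newcommand{\X}{\bm{X}}
\newcommand{\y}{\bm{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{The Exact Minimax Length of Confidence Intervals\\ in Sparse Phase Retrieval}
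\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for a coordinate of an $s$-sparse signal in $\R^p$, based on $n$ noisy Gaussian intensity measurements. The debiased estimator of Yao (2020) requires $n\gtrsim s^2\log p$. We determine the best possible length when $n/(s\log(p/s))\to\kappa\in[0,\infty]$ and the noise-to-signal ratio is fixed. Below an explicit threshold $\kappa_c$, the minimax length has order $n^{-1/4}$. Above it, the order is $n^{-1/2}$, and we find the exact constant for coordinates that carry a vanishing share of the signal energy. An asymptotically normal estimator approaches this constant without a consistent initial estimate. The constant equals the classical Fisher bound only when $\kappa=\infty$. For arbitrary noise levels, we also give a Gaussian approximation for an entire debiased vector, in Euclidean norm and with no condition on the dimension.
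\end{abstract}

\section{Introduction}
Phase retrieval asks for a signal when only the intensities of its linear measurements are recorded. We work with the real Gaussian model
\begin{equation}\label{model}
y_j=(\bx_j^T\bbeta)^2+\varepsilon_j,\qquad j=1,\dots,n,
\end{equation}
where the $\bx_j\sim N(\bm 0,\bm I_p)$ and $\varepsilon_j\sim N(0,\sigma^2)$ are independent, $\sigma>0$, and $\bbeta$ has at most $s$ nonzero entries.

Point estimation in this model has been treated by convex lifting \cite{CSV} and by gradient methods \cite{CLS}. For sparse signals, empirical risk minimization needs about $s\log(p/s)$ measurements \cite{LM}. Thresholded Wirtinger flow (TWF) runs in polynomial time and needs about $s^2\log p$ \cite{CLM}. Sharp constants have been studied for random sparse signals. Reeves, Xu and Zadik \cite{RXZ} found an all-or-nothing transition in linear regression. Luneau, Barbier and Macris \cite{LBM} computed the Bayes risk in generalized linear models for finitely supported priors and $s\asymp p^{1-\lambda}$, $\lambda<1/9$. Our threshold $\kappa_c$ has the same formula as their recovery threshold. Truong and Scarlett \cite{TS} gave nearly matching bounds for support recovery in phase retrieval.

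Much less is known about interval estimation. In linear regression, debiasing \cite{ZZ,vdG} gives normal limits for $s\log p\ll\sqrt n$. A known design covariance allows nearly linear sparsity \cite{CG,JM,BZ}, and Cai and Guo \cite{CG} found the order of the minimax length. The single-index method of \cite{EBR} needs a linear correlation between response and design, which \eqref{model} lacks. The efficient high-dimensional procedure of \cite{XJCC} relies on recovering a support of fixed size. The closest work is that of Yao \cite{Yao}, who debiases TWF by one Newton step. Write $\nu=\sigma/\|\bbeta\|_2^2$. Theorems 3.1 and 3.2 of \cite{Yao} assume
\begin{equation}\label{yao}
n\gtrsim(1+\nu)^2s^2\log(np),
\end{equation}
and the leading remainder in their proof is $\nu s\log p/\sqrt n$ standard errors. No lower bound is given there.

We replace \eqref{yao} by the exact requirement. For fixed $\nu$, intervals of length $O(n^{-1/2})$ exist when $n\geq(1+\epsilon)\kappa_c\,s\log(p/s)$. When $n\leq(1-\epsilon)\kappa_c\,s\log(p/s)$, the best order is $n^{-1/4}$. Our main result, Theorem \ref{thm-3}, also gives the exact minimax constant for small coordinates at every sample size above the threshold. The constant is the inverse Fisher information of a model in which the unlearnable part of the signal is replaced by Gaussian noise inside the square. Knowing the estimation error does not yield this statement. The upper bound needs a central limit theorem in which each observation also helps to train inconsistent initial estimators. The lower bound needs the likelihood at scale $n^{-1/2}$ after exponentially many nuisance values are mixed.

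Several of our tools are borrowed. Leaving out the column under study comes from conditional randomization tests \cite{CFJL,LKJR}, whose power for given predictors is analysed in \cite{KR,WJ}. Cross-fitting follows \cite{DML,Yao}. The initial estimator is a minimum complexity estimator in the sense of \cite{BC}. The function $I$ below and its convexity appear in \cite{BKMMZ}. The lower bounds use truncated second moments as in \cite{RXZ}, information densities indexed by overlaps as in \cite{TS}, the cavity method \cite{Tal}, and a length argument in the spirit of \cite{Pratt}.

Section 2 constructs the estimators and Section 3 states the results. Section 4 lists what is left open. Section 5 contains the proofs, and the Appendix has two auxiliary lemmas. We report no simulations.

\section{Methodology}
Let $G,Z$ be independent standard normal variables, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. If $\bx^T\bbeta$ is known only up to a $N(\mu,t)$ uncertainty, the response has density and score
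\[
g_t(y|\mu)=\E\,\varphi_\sigma\big(y-(\mu+\sqrt t Z)^2\big),\qquad \psi_t(y,\mu)=\partial_\mu\log g_t(y|\mu).
\]
Thus $\psi_0(y,\mu)=2\mu(y-\mu^2)/\sigma^2$. Write $\dot\psi_t=\partial_\mu\psi_t$. For $q\in[0,1]$ and $Y=(\sqrt qG+\sqrt{1-q}Z)^2+\varepsilon$, put
\begin{equation}\label{IJ}
H(q)=\E\log g_{1-q}(Y|\sqrt qG),\qquad I(q)=H(q)-H(0),\qquad J(q)=\E\,\psi_{1-q}(Y,\sqrt qG)^2 .
\end{equation}
Here $I(q)$ is the mutual information between $Y$ and $G$. By Lemma \ref{lemma-A}, $I'=J/2$, and $J$ rises continuously from $0$ to $4/\sigma^2$.

The sign of $\bbeta$ is not identifiable. As in \cite{Yao}, the target $\bs\in\{\bbeta,-\bbeta\}$ is the version whose inner product with the initial estimator is nonnegative. An estimator is set to zero if its formula is undefined.

\subsection{The initial estimator}
Let $\ell=\log(p/s)$ and let $R\geq\|\bbeta\|_2$ be a fixed bound. Define the finite set
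\[
\mathcal G=\big\{(\bb,t):\ \bb\in(\ell\sqrt s)^{-1}\mathbb Z^p,\ \ t\in(\ell^2s)^{-1}\mathbb Z_{\geq0},\ \ \|\bb\|_0\leq s,\ \ \|\bb\|_2^2+t\leq R^2\big\}.
\]
With $\Lambda(\bb,t)=\sum_j\log g_t(y_j|\bx_j^T\bb)$, take
\begin{equation}\label{pilot}
(\tilde\bb,\tilde t)\in\argmax_{(\bb,t)\in\mathcal G}\big\{\Lambda(\bb,t)-(\ell+\sqrt\ell)\|\bb\|_0\big\},\qquad \tilde\bu=\tilde\bb/\|\tilde\bb\|_2 .
\end{equation}
The parameter $t$ lets the fit leave part of the signal unexplained. The \emph{$k$-free version} adds the constraint $b_k=0$, so it never reads column $k$ of the design matrix $\X$.

When the noise level varies with $n$, we use either TWF or
\begin{equation}\label{lad}
\tb\in\argmin_{\|\bb\|_0\leq s}\ \sum_j\big|y_j-(\bx_j^T\bb)^2\big| .
\end{equation}

\subsection{Bias correction}
Suppose that $\tb$ is independent of a further $m$ observations. Put
\[
\bu=\tb/\|\tb\|_2,\qquad a=\bu^T\bs,\qquad \D=\bbeta\bbeta^T-\tb\tb^T .
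\]
The residual $r_j=y_j-(\bx_j^T\tb)^2=\bx_j^T\D\bx_j+\varepsilon_j$ is linear in $\D$. By the Gaussian fourth-moment formula,
\[
\bxi_j=\tfrac12r_j\{(\bx_j^T\bu)\bx_j-\bu\}
\]
has mean $\D\bu=a\bs-\|\tb\|_2^2\bu$. We solve this moment equation exactly. With $\bar\bxi$ the average of the $\bxi_j$, define
\begin{equation}\label{debiased}
\hat a=\big(\|\tb\|_2^2+\bu^T\bar\bxi\big)^{1/2},\qquad
\hb=\frac{\|\tb\|_2^2\bu+\bar\bxi}{\hat a},\qquad
\hat\tau^2=\frac1{4\hat a^2m}\sum_jr_j^2(\bx_j^T\bu)^2 .
\end{equation}
For a unit vector $\bv$, let $\hat\tau_{\bv}^2$ be the sample variance of the numbers $\hat a^{-1}\bv^T\{\bm I_p-\hb\bu^T/(2\hat a)\}\bxi_j$.

\subsection{Data split and rotation}
Near the threshold the initial estimator needs almost all of the data. The optimal constant also requires the score $\psi_t$ in place of the residual. Fix $k$ and $K\geq2$, and form disjoint blocks $B_0,\dots,B_K$ of $m=\lfloor n/(K+1)\rfloor$ observations each.

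For $1\leq i\leq K$, let $\bu_i$ be the $k$-free version of \eqref{pilot}, computed from the blocks other than $B_0$ and $B_i$. Block $B_0$ calibrates these directions:
\begin{gather*}
\hat M_{ii'}=\frac1{2m}\sum_{j\in B_0}y_j\{(\bx_j^T\bu_i)(\bx_j^T\bu_{i'})-\bu_i^T\bu_{i'}\},\\
\hat a_i=\hat M_{ii}^{1/2},\qquad \hat t_i=\Big(\frac1m\sum_{j\in B_0}y_j-\hat a_i^2\Big)_+,\qquad \varsigma_i=\operatorname{sign}\hat M_{1i}.
\end{gather*}
For $j\in B_i$, write $G_j=\bx_j^T\bu_i$ and
\[
\Psi_j=\psi_{\hat t_i}(y_j,\hat a_iG_j),\qquad d_j=G_j\Psi_j/\hat a_i-\dot\psi_{\hat t_i}(y_j,\hat a_iG_j).
\]
The estimator and its estimated precision are
\begin{equation}\label{rot}
\hat\beta_k^{rot}=\frac{\sum_{i=1}^K\varsigma_i\sum_{j\in B_i}x_{jk}\Psi_j}{\sum_{i=1}^K\sum_{j\in B_i}d_j},\qquad
\hat V=\sum_{i=1}^K\sum_{j\in B_i}\Psi_j^2 .
\end{equation}
For this estimator, $\bs$ is aligned with $\bu_1$.

\section{Theoretical Results}
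All parameters may depend on $n$ unless they are called fixed. Each limit holds along every sequence that meets the hypotheses, and is therefore uniform. The first theorem makes no assumption on $p$ or on sparsity.

\begin{theorem}\label{thm-1}
Let $m\to\infty$. Suppose that $\PP(a\geq\rho\|\bbeta\|_2)\to1$ for a fixed $\rho>0$, and that $\sigma+\|\D\|_F=o_P(\sqrt m\|\bbeta\|_2^2)$.

$\bm{(i)}$ On an enlarged probability space there is a vector $\bm W$, distributed as $N(\bm0,\bm\Sigma)$ given $\tb$, with
\[
\big\|\sqrt m(\hb-\bs)/\hat\tau-\bm W\big\|_2=o_P(1).
\]
With probability tending to one, the eigenvalues of $\bm\Sigma$ and the ratio $\hat\tau\|\bbeta\|_2/(\sigma+\|\D\|_F)$ lie between positive constants depending only on $\rho$.

$\bm{(ii)}$ For deterministic unit vectors $\bv$, $\sqrt m\,\bv^T(\hb-\bs)/\hat\tau_{\bv}\to N(0,1)$ in law.

$\bm{(iii)}$ If $\|\D\|_F=o_P(\min\{\sigma,\|\bbeta\|_2^2\})$, then $\hat\tau=(1+o_P(1))\,\sigma/(2\|\bbeta\|_2)$, and (i) holds with $\bm\Sigma=\bm I_p-\bbeta\bbeta^T/(2\|\bbeta\|_2^2)$.
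\end{theorem}

\begin{corollary}\label{cor}
Let $\nu=\sigma/\|\bbeta\|_2^2$ be arbitrary. Compute $\tb$ from $n_1\leq n/2$ observations and let $m=n-n_1$. All conclusions of Theorem \ref{thm-1} hold in each of the following cases.

(a) $\|\tb-\bs\|_2=O_P\big(\sigma\|\bbeta\|_2^{-1}\sqrt{s\log p/n_1}\big)$ and $n_1\gg(1+\nu)^2s\log p$.

(b) $\tb$ is given by \eqref{lad} and $n_1\gg(1+\nu)^2s\log(ep/s)$.
\end{corollary}

\textbf{Remark 3.1.} The error bound in (a) is the one imposed on TWF in \cite[Theorem 3.1]{Yao}. So with the same polynomial-time initial estimator, $\nu s\log p/\sqrt n$ no longer has to vanish. Case (b) replaces \eqref{yao} by $n\gg(1+\nu)^2s\log(ep/s)$, and one may then take $m\sim n$. The variance of $\hat\beta_k$ contains the factor $1-\beta_k^2/(2\|\bbeta\|_2^2)$, where \cite{Yao} has $1-2\beta_k^2/(3\|\bbeta\|_2^2)$. The two agree in the limit when $\beta_k=o(\|\bbeta\|_2)$; otherwise ours is larger.

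Since $\bm\Sigma\preceq\bm I_p$ in (iii), for any fixed $\epsilon>0$ the intervals $\hat\beta_k\pm\hat\tau\{\Phi^{-1}(1-\alpha/(2p))+\epsilon\}/\sqrt m$ have simultaneous asymptotic coverage at least $1-\alpha$. The same holds for the ball of radius $\hat\tau\{(\chi^2_{d,\alpha})^{1/2}+\epsilon\}/\sqrt m$ on any given group of $d$ coordinates. Inference for groups was posed as a problem in \cite[Section 5]{Yao}.

For the exact results we fix the noise-to-signal ratio and scale the signal to unit length. Assume
\begin{gather}
\sigma\text{ is fixed},\qquad \bbeta\in\Theta=\{\bb\in\R^p:\|\bb\|_2=1,\ \|\bb\|_0\leq s\},\label{a1}\\
n\to\infty,\qquad s\to\infty,\qquad p/s\to\infty,\qquad \frac{n}{s\log(p/s)}\to\kappa\in[0,\infty].\label{a2}
\end{gather}
The estimator \eqref{rot} uses $\sigma$, $s$ and $R$, but not the value of $\|\bbeta\|_2$. Define $\kappa_c$ and, for $\kappa>\kappa_c$, the number $q_\kappa\in(0,1]$ by
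\begin{equation}\label{qk}
\kappa_c=\frac1{I(1)},\qquad I(1)-I(q_\kappa)=\frac1\kappa .
\end{equation}

\begin{theorem}\label{thm-2}
Assume \eqref{a1}--\eqref{a2} with $\kappa>\kappa_c$. Fix $K$ such that $\kappa'=\kappa(K-1)/(K+1)>\kappa_c$. If $\beta_k\to0$ at any rate, then
\[
\hat V^{1/2}(\hat\beta_k^{rot}-\beta_k^*)\to N(0,1)\ \text{ in law},\qquad \frac{\hat V}{n}\geq\frac K{K+1}J(q_{\kappa'})-o_P(1).
\]
\end{theorem}

Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Call a data-dependent interval $C$ \emph{honest} if $\PP_{\bbeta}(|\beta_k|\in C)\geq1-\alpha$ for every $\bbeta\in\Theta$. Following \cite{CG}, for $\Theta'\subseteq\Theta$ let
\[
\mathcal L_n(\Theta')=\inf_{C\text{ honest}}\ \sup_{\bbeta\in\Theta'}\E_{\bbeta}|C| .
\]
An interval for $\beta_k^*$ yields one for $|\beta_k|$ that is no longer. Lower bounds on $\mathcal L_n$ therefore apply under every sign convention. Let $\Theta_0=\{\bbeta\in\Theta:|\beta_k|\leq\delta_n\}$, where $\delta_n$ is any sequence with $n^{-1/4}\ll\delta_n\ll1$.

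\begin{theorem}\label{thm-3}
Assume \eqref{a1}--\eqref{a2}.

$\bm{(i)}$ If $\kappa_c<\kappa\leq\infty$, then $\mathcal L_n(\Theta)\asymp n^{-1/2}$ and
\begin{equation}\label{main}
\lim_{n\to\infty}\sqrt n\,\mathcal L_n(\Theta_0)=\frac{2z_\alpha}{\sqrt{J(q_\kappa)}} .
\end{equation}
$\bm{(ii)}$ If $0\leq\kappa<\kappa_c$, then $\mathcal L_n(\Theta)\asymp\mathcal L_n(\Theta_0)\asymp n^{-1/4}$.
\end{theorem}

\textbf{Remark 3.2.} At $\kappa=\infty$ the limit \eqref{main} is $z_\alpha\sigma$, which is the constant of the interval in \cite{Yao}. It is strictly larger for every finite $\kappa$, and it diverges as $\kappa\downarrow\kappa_c$. Hence $n\gg s\log(p/s)$ is necessary and sufficient for that classical length. The class $\Theta_0$ excludes few coordinates: a unit vector has at most $\delta_n^{-2}$ entries above $\delta_n$, and $\delta_n$ may vanish arbitrarily slowly. Coverage is required on all of $\Theta$.

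\section{Discussion}
Theorem \ref{thm-3} describes three regimes. Below $\kappa_c$, a moment estimator of $\beta_k^2$ that ignores sparsity has the optimal order. For finite $\kappa>\kappa_c$, root-$n$ inference is possible with an explicit loss of efficiency. At $\kappa=\infty$ the loss disappears.

We have not treated $\kappa=\kappa_c$, and for coordinates of constant size we obtain only the order of the length. The known Gaussian design is essential to the proofs. The two corrections are cheap, but \eqref{pilot} and \eqref{lad} are combinatorial searches. We do not claim a polynomial-time method at the threshold, and there is evidence of computational hardness for $n\ll s^2$ \cite{BB,AV}.

\section{Proofs}
The letters $c,C$ denote positive constants. From Lemma \ref{lemma-pilot} on, they may depend on the fixed parameters.

{\sc Proof of Theorem \ref{thm-1}.}\\
By conditioning, it suffices to treat deterministic $\tb$. By scaling, take $\|\bbeta\|_2=1$. Since $\D$ has rank at most two, $\E r^2\asymp(\sigma+\|\D\|_F)^2$.

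For a unit vector $\bv$ we have $2\bv^T\bxi=rh$, where $h=(\bx^T\bu)(\bx^T\bv)-\bu^T\bv$ has mean zero and variance in $[1,2]$. Both $r$ and $h$ are polynomials of degree at most two in four independent standard normals. The product of a nonzero polynomial and a nonconstant one is nonconstant. Compactness of spheres in this finite-dimensional space therefore gives, with absolute constants,
\begin{equation}\label{moments}
\sigma_D^2:=\E r^2(\bx^T\bu)^2\asymp\E r^2,\qquad \operatorname{Var}(\bv^T\bxi)\asymp\sigma_D^2,\qquad \E(\bv^T\bxi)^4+\E r^4(\bx^T\bu)^4\leq C\sigma_D^4 .
\end{equation}
Let $\bm\delta=\bar\bxi-\D\bu$ and $\hat\sigma=2\hat a\hat\tau$. By \eqref{moments}, $\hat\sigma/\sigma_D\to1$ in probability and $\hat a^2-a^2=\bu^T\bm\delta=o_P(1)$. Definition \eqref{debiased} gives the identity
\begin{equation}\label{exact}
\frac{\sqrt m(\hb-\bs)}{\hat\tau}=\frac{2\sqrt m}{\hat\sigma}\Big(\bm\delta-\frac{\bu^T\bm\delta}{a+\hat a}\,\bs\Big).
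\end{equation}

Let $\bm P$ project onto a plane containing $\bu$ and $\bbeta$, and let $\bm P^\perp=\bm I_p-\bm P$. The part of \eqref{exact} orthogonal to the plane is
\[
\frac1{\hat\sigma\sqrt m}\sum_jr_j(\bx_j^T\bu)\bm P^\perp\bx_j .
\]
Given all pairs $(y_j,\bm P\bx_j)$, this vector is exactly $N(\bm0,\bm P^\perp)$. The part in the plane is a function of those pairs. It equals $2\sqrt m\,\sigma_D^{-1}\bm A\bm P\bm\delta+o_P(1)$, where
\[
\bm A=\bm I_p-\bs\bu^T/(2a),\qquad \bm A^{-1}=\bm I_p+\bs\bu^T/a .
\]
By Lyapunov's theorem in two dimensions, it can be coupled with a Gaussian vector up to $o_P(1)$, independently of the orthogonal part. This proves (i) with $\bm\Sigma=4\sigma_D^{-2}\bm A\operatorname{Cov}(\bxi)\bm A^T$. The eigenvalue bounds follow from \eqref{moments} and $a\geq\rho$.

For (ii), the vector $\{\bm I_p-\hb\bu^T/(2\hat a)\}^T\bv$ differs from $\bm A^T\bv$ by $o_P(1)\bu$. Hence $\hat\tau_{\bv}^2=(1+o_P(1))\hat\tau^2\bv^T\bm\Sigma\bv$ by \eqref{moments}, and (i) applies.

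In (iii), $\|\bu-\bs\|_2\to0$ and $(r-\varepsilon)/\sigma\to0$ in $L^4$. So $\sigma_D\sim\sigma$, and on the plane
\[
\bm\Sigma=(\bm I_p-\bu\bu^T/2)(\bm I_p+\bu\bu^T)(\bm I_p-\bu\bu^T/2)+o(1)=\bm I_p-\bbeta\bbeta^T/2+o(1).
\]
Off the plane both matrices are the identity. $\hfill\square$

{\sc Proof of Corollary \ref{cor}.}\\
Since $m\gg\nu^2$, it suffices to show $\|\D\|_F=o_P(\sigma/(1+\nu))$. In case (a) this follows from $\|\D\|_F\leq\|\tb-\bs\|_2(2\|\bbeta\|_2+\|\tb-\bs\|_2)$.

In case (b), let $\eta=\{s\log(ep/s)/n_1\}^{1/2}$. Let $\mathcal C$ be the cone of symmetric matrices with rank at most two and at most $2s$ nonzero rows. The function
\[
F(\bm B)=n_1^{-1}\sum_j\big(|\varepsilon_j+\bx_j^T\bm B\bx_j|-|\varepsilon_j|\big)
\]
is convex, with $F(\bm0)=0$ and $F(\D)\leq0$. Take $\bm B\in\mathcal C$ with $\|\bm B\|_F=t\leq\sigma$. The Paley--Zygmund inequality gives $\PP(|\bx^T\bm B\bx|\geq t)\geq c$. Also $\E|\varepsilon+v|-\E|\varepsilon|\geq c\min(v^2/\sigma,|v|)$. Hence $\E F(\bm B)\geq ct^2/\sigma$.

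Symmetrization with random signs $\epsilon_j$, contraction, and the spectral decomposition of $\bm B$ give
\[
\E\sup_{\bm B\in\mathcal C,\,\|\bm B\|_F=t}|F-\E F|\leq Ct\,\E\sup_{\|\bv\|_2=1,\,\|\bv\|_0\leq2s}\Big|\frac1{n_1}\sum_j\epsilon_j(\bx_j^T\bv)^2\Big|\leq Ct\eta .
\]
The last step is Bernstein's inequality over a $1/4$-net for each support. If $\|\D\|_F\geq t$, convexity gives $F(t\D/\|\D\|_F)\leq0$. So $\PP(\|\D\|_F\geq t)\leq C\sigma\eta/t$, and $\|\D\|_F=O_P(\sigma\eta)$. $\hfill\square$

The proof of Theorem \ref{thm-2} uses only the following property of the initial estimator.

\begin{lemma}\label{lemma-pilot}
Assume \eqref{a1}--\eqref{a2} with $\kappa>\kappa_c$. The estimator \eqref{pilot} based on $n$ observations satisfies $(\tilde\bu^T\bbeta)^2\geq q_\kappa-o_P(1)$. So does its $k$-free version if $\beta_k\to0$.
\end{lemma}

{\sc Proof.} Let $\mathcal S$ be the support of $\bbeta$. Let $\mathcal G_i$ consist of the points of $\mathcal G$ for which $\bb$ has exactly $i$ nonzero entries outside $\mathcal S$. For $i\leq s$ we have $\binom pi\leq e^{i\ell+s}$. By a volume comparison, at most $(C\ell)^{2s}$ of the vectors $\bb$ are supported on a given set of size at most $2s$. There are at most $R^2\ell^2s+1$ values of $t$. Thus
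\[
\log|\mathcal G_i|\leq i\ell+C_0s\log\ell .
\]
If $(\bb,t)\in\mathcal G$, then $(\bb_{\mathcal S},t+\|\bb_{\mathcal S^c}\|_2^2)\in\mathcal G$. The columns outside $\mathcal S$ are independent of $(\y,\X_{\mathcal S})$, so
\[
\E\big[e^{\Lambda(\bb,t)}\,\big|\,\y,\X_{\mathcal S}\big]=e^{\Lambda(\bb_{\mathcal S},\,t+\|\bb_{\mathcal S^c}\|_2^2)} .
\]
By Markov's inequality, with probability at least $1-(s+1)\ell^{-s}$,
\[
\Lambda(\bb,t)-\Lambda(\bb_{\mathcal S},t+\|\bb_{\mathcal S^c}\|_2^2)\leq i\ell+(C_0+1)s\log\ell\qquad\text{for all }i\text{ and }(\bb,t)\in\mathcal G_i .
\]
At the maximizer, the left side is at least $i(\ell+\sqrt\ell)$. The maximizer therefore has $i\leq(C_0+1)s\log\ell/\sqrt\ell$. It lies in a deterministic set of log-cardinality $O(s\sqrt\ell\log\ell)=o(n)$. Lemma \ref{lemma-B}, applied to the span of each $\bb$ in this set, gives
\[
\Lambda(\tilde\bb,\tilde t)\leq nH\big((\tilde\bu^T\bbeta)^2\big)+o_P(n).
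\]
Now round $\bbeta$ towards zero on the grid, and in the $k$-free case delete entry $k$. The resulting $\bb_0$ satisfies $\|\bb_0-\bbeta\|_2\to0$, so $\Lambda(\bb_0,0)=nH(1)+o_P(n)$. Comparison with $(\bb_0,0)$ gives
\[
\Lambda(\tilde\bb,\tilde t)\geq nH(1)-s(\ell+\sqrt\ell)-o_P(n)=nH(q_\kappa)-o_P(n).
\]
The claim follows because $H$ is strictly increasing. $\hfill\square$

{\sc Proof of Theorem \ref{thm-2}.}\\
\emph{Calibration.} Let $\mathcal F_i$ be generated by the data outside $B_i$. Put $a_i=|\bu_i^T\bbeta|$ and $\bbeta^{(i)}=\operatorname{sign}(\bu_i^T\bbeta)\bbeta$. These quantities, and also $\hat a_i$ and $\hat t_i$, are $\mathcal F_i$-measurable. Lemma \ref{lemma-pilot} gives $a_i^2\geq q_{\kappa'}-o_P(1)$. Block $B_0$ is independent of all the $\bu_i$, so $\hat M_{ii'}=(\bu_i^T\bbeta)(\bu_{i'}^T\bbeta)+O_P(n^{-1/2})$. Hence
\begin{equation}\label{cal}
\hat a_i=a_i+O_P(n^{-1/2}),\qquad \hat t_i=1-a_i^2+o_P(1),\qquad \PP\big(\varsigma_i\bbeta^{(i)}=\bs\text{ for all }i\big)\to1 .
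\end{equation}
On the $\mathcal F_i$-measurable event $\{c\leq\hat a_i\leq2,\ \hat t_i\leq2\}$, whose probability tends to one, Lemma \ref{lemma-A}(i) bounds every conditional moment of $\Psi_j$ and $d_j$ for $j\in B_i$.

\emph{An exact estimating equation.} For $j\in B_i$ let $\Gamma_i=\E[\Psi_j\,\psi_0(y_j,\bx_j^T\bbeta^{(i)})\mid\mathcal F_i]$. The density of $(\bx,y)$ is the Gaussian density times $g_0(y|\bx^T\bbeta^{(i)})$. Integration by parts in $\bx$, with $y$ fixed, gives
\[
\E[\bx_j\Psi_j\mid\mathcal F_i]=\hat a_i\bu_i\,\E[\dot\psi_{\hat t_i}(y_j,\hat a_iG_j)\mid\mathcal F_i]+\Gamma_i\bbeta^{(i)} .
\]
Take inner products with $\be_k$ and $\bu_i$, which are orthogonal:
\begin{equation}\label{stein}
\E[x_{jk}\Psi_j\mid\mathcal F_i]=\beta_k^{(i)}\Gamma_i,\qquad \E[d_j\mid\mathcal F_i]=\frac{a_i}{\hat a_i}\Gamma_i .
\end{equation}
By Lemma \ref{lemma-A}(i), both $\Gamma_i$ and $\E[\Psi_j^2\mid\mathcal F_i]$ are fixed continuous functions of $(a_i,\hat a_i,\hat t_i)\in[0,1]\times[0,2]^2$. Both equal $J(a_i^2)$ at $(a_i,a_i,1-a_i^2)$. By \eqref{cal} and Chebyshev's inequality in each block,
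\begin{equation}\label{den}
\sum_{j\in B_i}d_j=m\Gamma_i+O_P(\sqrt n),\qquad \Gamma_i=J(a_i^2)+o_P(1),\qquad \hat V=m\sum_{i=1}^KJ(a_i^2)+o_P(n).
\end{equation}
This proves the bound on $\hat V$. It also shows that the denominator in \eqref{rot} is $(1+o_P(1))\hat V$.

\emph{The omitted column.} Let $\bar x_j$ and $v_j$ be the mean and variance of $x_{jk}$ given $(y_j,\bx_{j,-k})$. We claim that
\begin{equation}\label{small}
\E\bar x_j^4\to0,\qquad \E(v_j-1)^2\to0 .
\end{equation}
Setting $\beta_k$ to zero changes the law of one observation by $O(\beta_k^2)$ in Kullback--Leibler divergence, and so by $o(1)$ in total variation. It makes $x_{jk}$ independent of $(y_j,\bx_{j,-k})$. Let $f$ be $x_{jk}$ or $x_{jk}^2-1$. By Cauchy--Schwarz, $\E[f\,h(y_j,\bx_{j,-k})]\to0$ uniformly over $|h|\leq1$. Thus $\E[f\mid y_j,\bx_{j,-k}]\to0$ in $L^1$. It is bounded in $L^8$, so \eqref{small} follows by interpolation.

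\emph{The limit.} On the last event in \eqref{cal}, the numerator of $\hat\beta_k^{rot}-\beta_k^*$ is
\begin{equation}\label{split}
\sum_i\varsigma_i\sum_{j\in B_i}(x_{jk}-\bar x_j)\Psi_j+\sum_i\varsigma_i\sum_{j\in B_i}\big(\bar x_j\Psi_j-\beta_k^{(i)}d_j\big).
\end{equation}
Given $\mathcal F_i$, the variable $\Psi_j$ is a function of $(y_j,\bx_{j,-k})$. So the $\bar x_j\Psi_j$, $j\in B_i$, are conditionally i.i.d. Their mean is $\beta_k^{(i)}\Gamma_i$ by \eqref{stein}, and their variance is $o_P(1)$ by \eqref{small}. By \eqref{den}, the second sum in \eqref{split} is $o_P(\sqrt n)+O_P(|\beta_k|\sqrt n)=o_P(\sqrt n)$.

For the first sum, condition on $(\y,\X_{-k})$. This fixes every $\varsigma_i$ and every $\Psi_j$ at once, and the $x_{jk}$ remain independent. The conditional variance is $\sum v_j\Psi_j^2=\hat V+o_P(n)$, and the conditional fourth moments of the summands add up to $O_P(n)$. Both estimates follow from Cauchy--Schwarz given $\mathcal F_i$, one block at a time. Lyapunov's theorem completes the proof. $\hfill\square$

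\bigbreak
\textbf{A prior for the lower bounds.} Take $k=1$, $s'=s-2$ and $N=\lfloor(p-2)/s'\rfloor$, so that $\log N=\ell+o(1)$. Fix $s'$ disjoint groups of $N$ coordinates in $\{3,\dots,p\}$. Let $\bw$ have one entry $\pm1/\sqrt{s'}$ in each group, with independent uniform positions and signs. For $\be\in\{\be_1,\be_2\}$ and $q\in[0,1)$, consider the random signal
\begin{equation}\label{prior}
\bbeta^0=\sqrt q\,\be+\sqrt{1-q}\,\bw .
\end{equation}
Let $P$ be the resulting law of the data. Put $\mu_j=\sqrt q\,\bx_j^T\be$ and $z_j(\bw)=\mu_j+\sqrt{1-q}\,\bx_j^T\bw$. Let $Q$ be the law with the same design under which $y_j$ is drawn from $g_{1-q}(\cdot|\mu_j)$. Then $\bar L=dP/dQ$ is the prior average of
\[
L(\bw)=\prod_j\frac{g_0(y_j|z_j(\bw))}{g_{1-q}(y_j|\mu_j)} .
\]
Below, $\E$ and $\PP$ refer to the joint law of $\bw$, the data generated from it, and an independent copy $\bw'$ of $\bw$.

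Define the pattern $\omega\in\{0,\pm1\}^{s'}$ as follows. If $\bw$ and $\bw'$ use different positions in group $i$, then $\omega_i=0$. Otherwise $\omega_i$ is the product of their signs. The $\omega_i$ are i.i.d., equal to each of $\pm1$ with probability $1/(2N)$, and independent of $(\bw,\X,\y)$. Let $|\omega|$ count the nonzero entries, and let $\pi(\omega)\leq N^{-|\omega|}$ be the probability of the pattern.

Let $\zeta_{ji}$ be the entry of $\bx_j$ selected by $\bw$ in group $i$, multiplied by the sign of $\bw$ there. Set
\[
\mu_j^\omega=\mu_j+\sqrt{(1-q)/s'}\,\sum_i\omega_i\zeta_{ji},\qquad q_\omega=q+(1-q)|\omega|/s' .
\]
Let $\mathcal H$ be generated by $\bw$ and all $\mu_j,\zeta_{ji},y_j$. Given $\mathcal H$ and $\bw'$, the $z_j(\bw')$ are independent $N(\mu_j^\omega,1-q_\omega)$. Therefore
\begin{equation}\label{Lomega}
\E[L(\bw')\mid\mathcal H,\bw']=L_\omega:=\prod_j\frac{g_{1-q_\omega}(y_j|\mu_j^\omega)}{g_{1-q}(y_j|\mu_j)} .
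\end{equation}

\begin{lemma}\label{lemma-trunc}
Suppose $\kappa<\infty$ and $\limsup\kappa\{I(1)-I(q)\}<1$, where $q$ may depend on $n$. Put $\lambda=s\ell^{3/4}$. There is an event $\mathcal E\in\mathcal H$ with $\PP(\mathcal E)\to1$ on which $\pi(\omega)L_\omega\leq e^{2\lambda}$ for all $\omega$. Moreover, for every fixed $\eta>0$ there is $c_\eta>0$ such that, for large $n$,
\begin{equation}\label{large}
\E\big[L(\bw');\ \mathcal E,\ |\omega|>\eta s'\big]\leq e^{-c_\eta s\ell} .
\end{equation}
\end{lemma}

{\sc Proof.} Condition on $\bw$. Apply Lemma \ref{lemma-B} to the span of $\be$ and the basis vectors selected by $\bw$ in the groups with $\omega_i\neq0$. The logarithm of the numerator of $L_\omega$ is at most $nH(q_\omega)+\lambda$ for all $\omega$, except with probability
\[
3^se^{-c\lambda^2/n}\leq3^se^{-c's\sqrt\ell}\to0 .
\]
By Chebyshev's inequality, the logarithm of the denominator is at least $nH(q)-\lambda$ with probability tending to one. Let $\mathcal E$ be the intersection of these events. Since $H$ is convex, there is a fixed $\gamma>0$ with
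\[
n\{H(q_\omega)-H(q)\}\leq\frac{n|\omega|}{s'}\{I(1)-I(q)\}\leq(1-2\gamma)\ell|\omega|
\]
for large $n$. Thus $\pi(\omega)L_\omega\leq e^{2\lambda-\gamma\ell|\omega|}$ on $\mathcal E$. Summing over at most $3^s$ patterns gives \eqref{large}. $\hfill\square$

The next lemma is the main step of the lower bound. It identifies the limit experiment for $\beta_1$ after the sparse nuisance has been mixed out.

\begin{lemma}\label{lemma-lan}
Let $\be=\be_2$. If $\kappa_c<\kappa<\infty$, fix $q\in(q_\kappa,1)$. If $\kappa=\infty$, take $q=1$ in \eqref{prior}. For $\theta=h/\sqrt n$, let $P_h$ be the law of the data under the signal $\theta\be_1+\sqrt{1-\theta^2}\,\bbeta^0$. There is a statistic $\Delta$, standard normal under $P_0$, such that for every fixed $h$,
\[
\E\Big|\frac{dP_h}{dP_0}-\exp\Big(h\sqrt{J(q)}\,\Delta-\frac{h^2J(q)}2\Big)\Big|\to0 .
\]
\end{lemma}

{\sc Proof.} We work under $P_0=P$. The first column $\X_1$ of the design is independent of $(\bw,\y,\X_{-1})$. For $\bv\in\R^n$ put $T(\bv)=\exp(\theta\X_1^T\bv-\theta^2\|\bv\|_2^2/2)$. If $\bv,\bv'$ are independent of $\X_1$, Pinsker's inequality and a Gaussian integral give
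\begin{equation}\label{T}
\E|T(\bv)-T(\bv')|\leq|\theta|\,\E\|\bv-\bv'\|_2,\qquad \E\,T(\bv)T(\bv')=\E\,e^{\theta^2\bv^T\bv'} .
\end{equation}

\emph{Step 1: known $\bw$.} Write $z_j=z_j(\bw)$ and $S_j=\psi_0(y_j,z_j)=2z_j\varepsilon_j/\sigma^2$. The likelihood ratio $\Xi$ for known $\bw$ satisfies
\[
\log\Xi=\sigma^{-2}\sum_j(\varepsilon_jf_j-f_j^2/2),\qquad f_j=2\theta\sqrt{1-\theta^2}\,z_jx_{j1}+\theta^2(x_{j1}^2-z_j^2).
\]
So both $\log\Xi$ and $\log T(\bm S)$ equal $\theta\X_1^T\bm S-2h^2/\sigma^2+o_P(1)$. The variables $\Xi$ and $T(\bm S)$ have mean one and converge in law to a lognormal variable of mean one. They are therefore uniformly integrable, and $\E|\Xi-T(\bm S)|\to0$.

Let $\langle\cdot\rangle$ denote the posterior average over $\bw$ under $P_0$. The posterior does not involve $\X_1$, and $dP_h/dP_0=\langle\Xi\rangle$. Put $\bar S_j=\psi_{1-q}(y_j,\mu_j)=\E[S_j\mid y_j,\mu_j]$. We will show that
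\begin{equation}\label{goal}
\E\big|\langle T(\bm S)\rangle-T(\bar{\bm S})\big|\to0 .
\end{equation}
This suffices. Indeed $\|\bar{\bm S}\|_2/\sqrt n\to\sqrt{J(q)}$ in $L^1$, so by \eqref{T} we may rescale $\bar{\bm S}$ to length $\sqrt{nJ(q)}$ and take $\Delta=\X_1^T\bar{\bm S}/\|\bar{\bm S}\|_2$. For $q=1$, \eqref{goal} is trivial. Assume from now on that $\kappa<\infty$.

\emph{Step 2: reduction to an overlap.} Let $U_j(\bw)$ be $\psi_0(y_j,z_j(\bw))$ clipped to $[-M,M]$. Put $\bar U_j=\E[U_j(\bw)\mid y_j,\mu_j]$ and $\chi=\E\bar U_1^2$. By \eqref{T}, replacing $(\bm S,\bar{\bm S})$ with $(\bm U,\bar{\bm U})$ changes the left side of \eqref{goal} by at most $2|h|\{\E(S_1-U_1)^2\}^{1/2}$. This does not depend on $n$ and vanishes as $M\to\infty$. So we may fix $M$.

Let $\bw^\star$ be a fresh draw from the posterior. Given the data, $\bw$ and $\bw^\star$ are i.i.d. By \eqref{T},
\[
\E\big(\langle T(\bm U)\rangle-T(\bar{\bm U})\big)^2=\E\Big[e^{\theta^2\bm U(\bw)^T\bm U(\bw^\star)}-2e^{\theta^2\bm U(\bw)^T\bar{\bm U}}+e^{\theta^2\|\bar{\bm U}\|_2^2}\Big].
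\]
All three exponents are bounded by $h^2M^2$. The last two tend to $h^2\chi$ by the law of large numbers. It remains to prove that $\bm U(\bw)^T\bm U(\bw^\star)/n\to\chi$ in probability.

\emph{Step 3: concentration of the overlap.} Fix $\epsilon>0$ and let $\mathcal A=\{|\bm U(\bw)^T\bm U(\bw')/n-\chi|>2\epsilon\}$. The probability of the same event with $\bw^\star$ in place of $\bw'$ is
\begin{equation}\label{replica}
\E[L(\bw')/\bar L;\ \mathcal A]\leq\PP(\mathcal E^c)+P(\bar L<e^{-\lambda})+e^\lambda\,\E[L(\bw');\ \mathcal E\cap\mathcal A].
\end{equation}
Lemma \ref{lemma-trunc} applies because $q>q_\kappa$. The second term equals $\E_Q[\bar L;\bar L<e^{-\lambda}]\leq e^{-\lambda}$. By \eqref{large}, patterns with $|\omega|>\eta s'$ contribute $o(1)$ to the third term.

For the other patterns, the argument for \eqref{Lomega} gives $\E[L(\bw')1_{\mathcal A}\mid\mathcal H,\bw']=L_\omega A_\omega$. Here $A_\omega$ is the probability of $\mathcal A$, given $\mathcal H$, when the $z_j(\bw')$ are drawn independently from the laws proportional to
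\[
g_0(y_j|z)\,N(\mu_j^\omega,1-q_\omega)(dz).
\]
After averaging over $\mathcal H$, the $n$ products in the overlap are i.i.d.\ and bounded by $M^2$. Their mean is $\E[U_1F(y_1,\mu_1^\omega,1-q_\omega)]$, where $F(y,\mu,t)$ is the posterior mean of the clipped score under a $N(\mu,t)$ prior.

The function $F$ is bounded and continuous, and $F(y_1,\mu_1,1-q)=\bar U_1$. The law of $(U_1,y_1,\mu_1)$ does not depend on $n$. Also $\E(\mu_1^\omega-\mu_1)^2=q_\omega-q\leq\eta$. So for a small fixed $\eta$, the mean is within $\epsilon$ of $\chi$ for all $|\omega|\leq\eta s'$. Hoeffding's inequality gives $\E A_\omega\leq2e^{-cn}$. These patterns therefore contribute at most $2\cdot3^se^{3\lambda-cn}$ to \eqref{replica}. This tends to zero because $n\asymp s\ell$. $\hfill\square$

\begin{lemma}\label{lemma-tv}
Let $\kappa<\kappa_c$, $\be=\be_1$ and $q=h/\sqrt n$ for a fixed $h\geq0$. Then $\mathrm{TV}(P,Q)\to0$.
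\end{lemma}

{\sc Proof.} The event $\mathcal E$ of Lemma \ref{lemma-trunc} depends on $\bw$ and the data. Let $\tilde L\leq\bar L$ be the prior average of $L(\bw)1_{\mathcal E}$. Then $\E_Q\tilde L=\PP(\mathcal E)\to1$, so it suffices to show $\limsup\E_Q\tilde L^2\leq1$. By \eqref{large}, for any fixed $\eta\in(0,1/2]$,
\[
\E_Q\tilde L^2\leq\E_Q\tilde L\bar L=\E[L(\bw');\mathcal E]\leq\E[L(\bw');\ |\omega|\leq\eta s']+o(1).
\]
Let $\varrho=\bw^T\bw'=\sum_i\omega_i/s'$. Under $Q$, the variables $\bx_j^T\bw$ and $\bx_j^T\bw'$ have correlation $\varrho$ and are independent of $(y_j,\mu_j)$. Expansion in the orthonormal Hermite polynomials $h_r$ gives, for $|\varrho|<1$,
\[
\E[L(\bw')\mid\bw,\bw']=\E_Q[L(\bw)L(\bw')]=\Big(\sum_{r\geq0}c_r\varrho^r\Big)^n,\qquad c_r=\E\big(\E[h_r(Z)\mid Y,G]\big)^2\leq1,
\]
with $Y,G,Z$ as in \eqref{IJ}. Here $c_0=1$, and $c_1=(1-q)J(q)\leq Cq$ by Lemma \ref{lemma-A}(iii).

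Fix $\epsilon>0$. Since $n=O(s'\ell)$, for $|\varrho|\leq1/2$ the last display is at most
\[
\exp\big(Ch\sqrt n|\varrho|+2n\varrho^2\big)\leq e^\epsilon\exp\Big\{\frac{C_1\ell}{s'}\Big(\sum_i\omega_i\Big)^2\Big\},
\]
where $C_1\geq1$ depends on $\epsilon$ but not on $\eta$. Choose $\eta=1/(2C_1)$. We bound the mean of the last exponential according to $r=|\omega|$. Given $r$, the sum consists of $r$ independent signs.

If $r\leq s'/(4C_1\ell)$, the conditional mean is at most $(1-2C_1\ell r/s')^{-1/2}\leq1+2C_1\ell r/s'$. Since $\E|\omega|=s'/N$, these values contribute at most $1+2C_1\ell/N\to1$.

If $s'/(4C_1\ell)<r\leq\eta s'$, the exponential is at most $e^{\ell r/2}$, and
\[
\PP(|\omega|=r)\leq\{es'/(rN)\}^r\leq(4eC_1\ell/N)^r .
\]
These values contribute at most $\sum_{r\geq1}(4eC_1\ell e^{\ell/2}/N)^r\to0$. Hence $\limsup\E_Q\tilde L^2\leq e^\epsilon$ for every $\epsilon>0$. $\hfill\square$

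{\sc Proof of Theorem \ref{thm-3}.}\\
The statistic $\hat\vartheta=(2n)^{-1}\sum_jy_j(x_{jk}^2-1)$ has mean $\beta_k^2$ and variance at most $C/n$ on $\Theta$. We use it in both upper bounds. Note also that $\mathcal L_n(\Theta_0)\leq\mathcal L_n(\Theta)$.

$\bm{(i)}$ \emph{Upper bound.} Fix $\alpha'<\alpha$ and $K$ as in Theorem \ref{thm-2}. Put $J'=KJ(q_{\kappa'})/(K+1)$ and define the intervals
\[
C^{(0)}=|\hat\beta_k^{rot}|\pm z_{\alpha'}/\sqrt{nJ'},\qquad C^{(1)}=|\hat\beta_k|\pm M/\sqrt n .
\]
Here $\hb$ is \eqref{debiased} computed on one block, with $\tb=\tilde\bu$ obtained by \eqref{pilot} from $K-1$ other blocks. By Lemma \ref{lemma-pilot} and Theorem \ref{thm-1}(i), we can fix $M$ so that, for large $n$, $C^{(1)}$ fails with probability at most $(\alpha-\alpha')/2$ throughout $\Theta$.

Report $C^{(0)}$ if $\hat\vartheta\leq2\delta_n^2$, and $C^{(1)}$ otherwise. If $\beta_k^2\leq3\delta_n^2$, then $C^{(0)}$ fails with probability at most $\alpha'+o(1)$ by Theorem \ref{thm-2}. If $\beta_k^2>3\delta_n^2$, then $C^{(0)}$ is reported with probability $O(1/(n\delta_n^4))=o(1)$. The interval is therefore honest for large $n$.

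Its length is always $O(n^{-1/2})$. On $\Theta_0$, the interval $C^{(1)}$ is reported with probability $o(1)$, so the expected length is $(2z_{\alpha'}/\sqrt{J'}+o(1))/\sqrt n$. Let $\alpha'\uparrow\alpha$ and $K\to\infty$.

\emph{Lower bound.} Take $q$, $P_h$ and $\Delta$ from Lemma \ref{lemma-lan}, and write $\varphi=\varphi_1$. Fix $A>0$ and an honest interval $C$. Put $C'=\sqrt{nJ(q)}\,C\cap[0,A]$. For $t\in[0,A]$, let $P'_t$ have density $\varphi(\Delta-t)/\varphi(\Delta)$ with respect to $P_0$. By the lemma and dominated convergence,
\[
\int_0^A\mathrm{TV}\big(P'_t,P_{t/\sqrt{J(q)}}\big)\,dt\to0 .
\]
For large $n$ all the priors involved are supported in $\Theta_0$. In particular $\int_0^AP'_t(t\in C')\,dt\geq A(1-\alpha)-o(1)$.

Let $b=\varphi(z_\alpha)$ and $f(x)=\int_0^A\varphi(x-t)\,dt\in[0,1]$. By Fubini's theorem,
\begin{align*}
\int_0^A\big\{P'_t(t\in C')-b\,\E_{P'_t}|C'|\big\}dt
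&=\E_{P_0}\Big[\frac1{\varphi(\Delta)}\int_{C'}\{\varphi(\Delta-t)-bf(\Delta)\}\,dt\Big]\\
&\leq\int_0^A\!\!\int_{\R}\{\varphi(x-t)-bf(x)\}_+\,dx\,dt\\
&\leq A(1-\alpha-2z_\alpha b)+\int_{\R}f(1-f).
\end{align*}
The last step uses $(\varphi-bf)_+\leq(\varphi-b)_++\varphi(1-f)$. Also $\int f(1-f)=\int_0^A\PP(t+Z\notin[0,A])\,dt\leq1$. Since $|C'|\leq A$, we may pass back from $P'_t$ to the mixtures and obtain
\[
\liminf_{n\to\infty}\sqrt{nJ(q)}\,\mathcal L_n(\Theta_0)\geq2z_\alpha-\frac1{Ab}.
\]
Let $A\to\infty$ and, if $\kappa<\infty$, let $q\downarrow q_\kappa$.

$\bm{(ii)}$ For a large fixed $M$, the interval $\{t\geq0:|t^2-\hat\vartheta|\leq M/\sqrt n\}$ is honest by Chebyshev's inequality. Its length is at most $\sqrt{2M}\,n^{-1/4}$.

For the lower bound, write $P^{(h)},Q^{(h)}$ for the laws in Lemma \ref{lemma-tv}. By Lemma \ref{lemma-A},
\[
\mathrm{KL}(Q^{(h)}\,\|\,Q^{(0)})=nI(h/\sqrt n)\leq Ch^2 .
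\]
By Pinsker's inequality and Lemma \ref{lemma-tv}, we can fix $h>0$ with $\mathrm{TV}(P^{(h)},P^{(0)})\leq(1-2\alpha)/2$ for large $n$. The two priors are supported in $\Theta_0$, and they have $\beta_1=\sqrt h\,n^{-1/4}$ and $\beta_1=0$. Under $P^{(0)}$, an honest interval contains both values with probability at least $(1-2\alpha)/2$. Hence $\mathcal L_n(\Theta_0)\geq\frac12(1-2\alpha)\sqrt h\,n^{-1/4}$. $\hfill\square$

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{lemma}{0}

\begin{lemma}\label{lemma-A}
Fix $\sigma>0$ and $t_0<\infty$.

(i) The functions $\log g_t$, $\psi_t$ and $\dot\psi_t$ are continuous in $(y,\mu,t)\in\R^2\times[0,t_0]$ and bounded in absolute value by a polynomial in $|y|,|\mu|$. If $z=\mu+\sqrt tZ$ and $y=z^2+\varepsilon$, then $\psi_t(y,\mu)=\E[\psi_0(y,z)\mid y,\mu]$.

(ii) $J$ is continuous and nondecreasing, with $0<J(q)<J(1)=4/\sigma^2$ for $0<q<1$. Also $I(q)=\frac12\int_0^qJ$. In particular $I$ and $H$ are convex and strictly increasing.

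(iii) $\sqrt t\,\psi_t(y,\mu)=\E[Z\mid y,\mu]$, and $J(q)\leq Cq$ for $q\leq1/2$.
\end{lemma}

{\sc Proof.} (i) Put $U=-\log\{\sqrt{2\pi}\,\sigma g_t(y|\mu)\}\geq0$. Jensen's inequality gives $U\leq\E_Z\{y-(\mu+\sqrt tZ)^2\}^2/(2\sigma^2)$, which is polynomially bounded. The posterior density of $Z$ is at most $e^U$ times its prior density. So $\E[e^{Z^2/4}\mid y,\mu]\leq\sqrt2e^U$, and the $r$th absolute posterior moment of $Z$ is at most $C_r(1+U)^{r/2}$.

The derivatives of $g_0(y|z)$ in $z$ are bounded when $y$ ranges over a compact set. This gives continuity and allows differentiation under the integral:
\[
\psi_t=\E[\psi_0\mid y,\mu],\qquad \dot\psi_t=\E[\dot\psi_0+\psi_0^2\mid y,\mu]-\psi_t^2 .
\]
The bounds follow because $\psi_0$ is a polynomial.

(ii) Continuity follows from (i). Let $B$ be a Brownian motion and $Y=B_1^2+\varepsilon$. By (i),
\[
\psi_{1-q}(Y,B_q)=\E[\psi_0(Y,B_1)\mid Y,(B_r)_{r\leq q}].
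\]
This is a martingale in $q$, so $J$ is nondecreasing. Directly, $J(1)=\E(2B_1\varepsilon/\sigma^2)^2=4/\sigma^2$. For $q<1$, the variable $B_1$ has a conditional density and $\psi_0(Y,\cdot)$ is a nonconstant polynomial, so $J(q)<J(1)$. If $J(q)=0$ for some $q>0$, then $g_{1-q}(\cdot|\mu)$ would not depend on $\mu$. This is false, since its mean is $\mu^2+1-q$.

For fixed $y$, the process $M_q=g_{1-q}(y|B_q)$ is a bounded positive martingale with $dM_q=M_q\psi_{1-q}(y,B_q)\,dB_q$. It\^o's formula and localization give
\[
\E[M_q\log M_q]-M_0\log M_0=\frac12\int_0^q\E\big[M_r\psi_{1-r}(y,B_r)^2\big]\,dr .
\]
Integrating over $y$, which (i) permits, yields $I(q)=\frac12\int_0^qJ$.

(iii) The identity is Gaussian integration by parts. For $t>0$ it says $t\psi_t=\E[z\mid y,\mu]-\mu$. The response depends on $z$ only through $|z|$, and the mean of $z$ given $(|z|,\mu)$ is $|z|\tanh(|z|\mu/t)$. Therefore
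\[
|\psi_t(y,\mu)|\leq\frac{|\mu|}t\Big(1+\frac{\E[z^2\mid y,\mu]}t\Big).
\]
Take $\mu=\sqrt qG$ and $t=1-q\geq1/2$, then square and average. $\hfill\square$

\begin{lemma}\label{lemma-B}
Let $\|\bbeta\|_2=1$, and let its projection on a subspace $\mathcal V$ have squared length $q$. There is $c=c(\sigma,R)>0$ such that, for $\bb\in\mathcal V$ and $t\geq0$ with $\|\bb\|_2^2+t\leq R^2$, and for every $\lambda>0$,
\[
\PP\{\Lambda(\bb,t)\geq nH(q)+\lambda\}\leq e^{-c\lambda^2/n}.
\]
\end{lemma}

{\sc Proof.} Let $\bbeta_{\mathcal V}$ be the projection. Given the projection of $\bx$ on $\mathcal V$, the true density of $y$ is $g_{1-q}(\cdot|\bx^T\bbeta_{\mathcal V})$. Gibbs' inequality gives $\E\log g_t(y|\bx^T\bb)\leq H(q)$.

The variables $U_j=-\log\{\sqrt{2\pi}\,\sigma g_t(y_j|\bx_j^T\bb)\}$ are nonnegative, and $\E U_j^2\leq C$ by Lemma \ref{lemma-A}(i). Since $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, we have $\E e^{-a(U_j-\E U_j)}\leq e^{Ca^2/2}$ for all $a>0$. Chernoff's bound finishes the proof. $\hfill\square$

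\end{document}
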